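# Sharp Error Rates for Local Minimizers of a Group-Specific Recommender System

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The group-specific recommender system of Bi, Qu, Wang, and Shen adds cluster effects to a ridge-penalized latent factor model. Its error bound concerns the global minimizer, whereas its algorithm searches locally. We determine how much of the bound survives for local minimizers with bounded fitted values. We consider $n$ users and $n$ items, fixed rank, Gaussian noise, and $|\Omega|$ ratings observed completely at random. Suppose that each side has a fixed number $N$ of clusters of equal even size, that the number $K$ of factors lies between the rank bound $K_0$ and $2N$, and that the tuning parameter exceeds the spectral norm of the noise by a constant factor. The best bounded fit then has mean squared error $O(n/|\Omega|)$. In contrast, the worst-case error of local minimizers has exact order $n^{5/3}/|\Omega|$ if $K\le 2K_0-2$ and $|\Omega|\ge Cn^{5/3}$. It has exact order $n^{3/2}/|\Omega|$ if $K\ge 2K_0-1$ and $|\Omega|\ge Cn^{3/2}\log n$. Without group effects, or with $K\ge K_0+2N$, it is $O(n\log n/|\Omega|)$. For complete data and $K\le N$, we also construct a rank-one example in which alternating least squares, started from standard normal values, retains an error of order at least $n^{-1/2}$ with probability as close to one as desired.

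**KEYWORDS:** Alternating least squares; Group-specific latent factors; Lower bound; Matrix completion; Spurious local minima

## 1. Introduction

Latent factor models are a standard tool for predicting the preferences of users. To serve users and items that have no rating history, Bi, Qu, Wang, and Shen (2017; hereafter BQWS) added to each latent factor an effect shared by a whole cluster. They proved a nearly parametric rate for the global minimizer of the penalized loss.

However, their algorithm is only guaranteed to reach a stationary point, and they left the gap between these two statements as an open problem. For ordinary factor models, such gaps are often harmless. With complete data, the ridge-penalized factorization has no spurious local minima (see Udell et al. 2016). Under uniform sampling, all local minimizers of suitably regularized losses are accurate (Ge, Lee, and Ma 2016; Ge, Jin, and Zheng 2017; Chen and Li 2019). The counterexamples of Cheng and Ge (2018) and Yalcin et al. (2021) use nonuniform observation patterns.

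The closest results are those of Ouyang, Pong, and Yue (2025) and McRae and Zhang (2026), who obtained sharp restricted isometry conditions for factorizations with an isotropic ridge penalty. A change of variables puts the group-specific loss in their form. With clusters of size $g$, however, its condition number is $(1+g)^2$ even for complete data, so their conditions fail for a fixed number of factors and large $g$. Their counterexamples are specially designed losses, which do not decide what happens for this one.

In this article, we show that the gap is polynomially large even under uniform sampling, and we find its exact size. Let $d$ be the expected number of ratings per user, and let each side have $N$ clusters of equal even size $g$. Take Gaussian noise of level $\sigma$ and the tuning parameter $\lambda=\lambda_0\sqrt d$ with $\lambda_0>2\sigma$. Table 1 lists the results.

**Table 1.** Worst-case mean squared error among bounded fits, for true rank at most $K_0$ and a fixed number $K\ge K_0$ of factors. The lower bounds require $K\le 2N$, $N\le n^{1/4}$, and the sample sizes in Assumption 2.

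| Estimator | Error |
|---|---|
| Global minimizer over bounded fits | $O(1/d)$ |
| Local minimizer, $K\le 2K_0-2$ | exact order $g^{2/3}/d$ |
| Local minimizer, $2K_0-1\le K\le 2N$ | exact order $g^{1/2}/d$ |
| Local minimizer, $K\ge K_0+2N$ or no group effects | $O(\log n/d)$ |

Our results make two contributions. First, we identify two ways in which group effects waste factors, and prove a matching upper bound. A factor can be spent on the noise in cluster averages, which gives the exponent $1/2$. Two factors can be spent on one true factor, which gives the exponent $2/3$. Second, we show that natural initial values lead to these bad solutions. In one example the algorithm cannot escape from the two-way ANOVA fit. In another, with complete data, it is trapped from a random start.

Section 2 describes the model, and Section 3 constructs the examples. Section 4 states the theorems, and Section 5 discusses their scope. All proofs are given in the Supplementary Materials that follow the discussion.

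## 2. Background and Model Framework

### 2.1. Background

Let $R=(r_{ui})$ be the $n\times n$ utility matrix, observed on a set $\Omega$. Users are partitioned into $N$ known clusters and items into $M$ known clusters, with 0–1 membership matrices $W_1$ and $W_2$. The parameter $\gamma$ consists of individual effects $P,Q\in\mathbb R^{n\times K}$ and group effects $S\in\mathbb R^{N\times K}$, $T\in\mathbb R^{M\times K}$. The fitted matrix and the loss of BQWS are

$$
\Theta(\gamma)=AB',\qquad A=P+W_1S,\qquad B=Q+W_2T,
$$

$$
\mathcal L(\gamma)=\sum_{(u,i)\in\Omega}(r_{ui}-\theta_{ui})^2+\lambda\|\gamma\|^2, \tag{1}
$$

where $\|\gamma\|^2$ is the sum of squares of all parameters.

The BQWS algorithm alternates an item step, which minimizes (1) over $(Q,T)$, with a user step, which minimizes it over $(P,S)$. It begins with the item step. Each step is computed by back-fitting, that is, by minimizing over its two matrices in turn.

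### 2.2. Model Framework

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ for the spectral, Frobenius, nuclear and entrywise maximum norms. The $l$th largest singular value is $s_l(\cdot)$, and $\mathcal P_A$ is the projection onto the column space of $A$.

The quantities $K\ge K_0\ge1$ and $L,\sigma,\lambda_0>0$ are fixed as $n\to\infty$. Unless stated otherwise, constants $C,c>0$ depend only on them.

**Assumption 1.** We have $R=\Theta^*+\sigma Z$, where $\operatorname{rank}(\Theta^*)\le K_0$, $\|\Theta^*\|_\infty\le L$, and $Z$ has independent standard normal entries. Each entry is observed with probability $\pi$, independently of everything else, and $d=n\pi\ge\log^2 n$. The clusters are nonrandom and have size at most $g$, and $0<\lambda\le\lambda_0\sqrt d$.

We say that $\gamma$ has a *bounded fit* if $\|\Theta(\gamma)\|_\infty\le L$, and we put

$$
\operatorname{MSE}(\gamma)=n^{-2}\|\Theta(\gamma)-\Theta^*\|_F^2 .
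$$

A local minimizer always means an unconstrained local minimizer of (1). The exponent in our results is

$$
\kappa=\begin{cases}
0, & K\ge K_0+N+M,\\
1/2, & K<K_0+N+M\ \text{ and }\ K\ge 2K_0-1,\\
2/3, & K<K_0+N+M\ \text{ and }\ K\le 2K_0-2 .
\end{cases}
$$

The lower bounds use the following setting, in which $\kappa\neq0$.

**Assumption 2.** We have $N=M\le n^{1/4}$ and $K\le 2N$, and every cluster has the same even size $g=n/N$. The tuning parameter is $\lambda=\lambda_0\sqrt d$ with $\lambda_0>2\sigma$. For a sufficiently large constant $C_0$,

$$
d\ge C_0N^2g^{2/3}\ \text{ if }\kappa=2/3,\qquad d\ge C_0N^2g^{1/2}\log n\ \text{ if }\kappa=1/2 .
$$

The observed noise matrix has spectral norm at most $\{2+o(1)\}\sigma\sqrt d$. Thus $\lambda_0>2\sigma$ is the usual requirement that the penalty dominate the noise.

## 3. The General Construction

### 3.1. The Induced Penalty

Group effects do not enlarge the set of fitted matrices, but they change the penalty. Let $\Sigma_l=I+W_lW_l'$, and let $\Pi_l$ be the projection onto the range of $W_l$. Define

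$$
\|\Theta\|_\diamond=\|\Sigma_1^{-1/2}\Theta\Sigma_2^{-1/2}\|_*,\qquad \Theta^\circ=(I-\Pi_1)\Theta(I-\Pi_2).
$$

**Lemma 1.** If $\operatorname{rank}(\Theta)\le K$, then $\min\{\|\gamma\|^2:\Theta(\gamma)=\Theta\}=2\|\Theta\|_\diamond$. Moreover, $\|\Theta^\circ\|_*\le\|\Theta\|_\diamond\le\|\Theta\|_*$.

This is an instance of a known correspondence between quadratic penalties and generalized nuclear norms (Srebro, Rennie, and Jaakkola 2004; Fithian and Mazumder 2013). It shows that, for large clusters, a matrix with $\Theta^\circ=0$ is almost unpenalized.

### 3.2. Two Examples

Under Assumption 2, label the items so that $\Pi_1=\Pi_2=\Pi$. Let $\xi$ have entries $\pm n^{-1/2}$, with equally many of each sign in every cluster, and put $\Pi_0=I-\Pi-\xi\xi'$. Define

$$
\nu=\frac\lambda\pi,\qquad a=\frac15\Big(1-\frac{2\sigma}{\lambda_0}\Big),\qquad \epsilon=g^{(\kappa-1)/2},\qquad h=g^{\kappa-1/2},\qquad \tau=c_1g^{\kappa/2},
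$$

where $c_1\le1$ is a small constant chosen in the proof. These quantities satisfy

$$
h/\sqrt g=\epsilon^2,\qquad 1\le h\le1/\epsilon,\qquad \tau=c_1h/\epsilon,\qquad \pi\ge C_0\epsilon^2 . \tag{2}
$$

Let $k=\lceil K/2\rceil$ and $j=\lfloor K/2\rfloor$.

**Example 1** ($\kappa=1/2$). Let $\Theta^*=\nu\tau\,\xi\xi'$. The bad solution will use $k$ factors to fit noise averaged over user clusters and $j$ factors to fit noise averaged over item clusters.

**Example 2** ($\kappa=2/3$). Choose orthonormal vectors $\phi_1,\dots,\phi_k$ in the range of $\Pi$, and orthonormal vectors $\psi_1,\dots,\psi_k$ in the range of $\Pi_0$, all with entries $O(n^{-1/2})$.

To obtain the $\phi_l$, divide the clusters into $k$ nearly equal collections and normalize their indicators. To obtain the $\psi_l$, pair users who share a cluster and a sign of $\xi$, divide the pairs into $k$ nearly equal collections, and put opposite signs on each pair.

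With $\Phi_l=(\phi_1,\dots,\phi_l)$ and $\Psi_l=(\psi_1,\dots,\psi_l)$, set

$$
\Theta^\flat=a\big(h^2\Phi_j\Phi_j'+h\Phi_k\Psi_k'+h\Psi_j\Phi_j'\big),\qquad \Lambda=a\Psi_j\Psi_j',
$$

$$
\Theta^*=\nu\big(\Theta^\flat+\Lambda+\tau\xi\xi'\big).
$$

Since

$$
\Theta^\flat+\Lambda=a(h\Phi_j+\Psi_j)(h\Phi_j+\Psi_j)'+(k-j)\,ah\,\phi_k\psi_k',
$$

the rank of $\Theta^*$ is at most $k+1\le K_0$. The interaction $\Lambda$ is too weak to be worth its penalty. Omitting it, however, *raises* the rank of $\Theta^\flat+\Lambda$ from $k$ to $K$, and no factor remains for the strong component $\tau\xi\xi'$.

In Example 1 we put $\Theta^\flat=\Lambda=0$ and $\Psi_l=0$, so that both examples can be treated together.

## 4. Theory

We first bound the error of all local minimizers with a bounded fit. Part (a) is a standard bound, included for comparison.

**Theorem 1.** Under Assumption 1, the following statements hold with probability tending to one, uniformly in $\Theta^*$.

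(a) Every minimizer of $\mathcal L$ over the parameters with a bounded fit has $\operatorname{MSE}\le C/d$.

(b) Every local minimizer $\gamma$ with a bounded fit satisfies

$$
\operatorname{MSE}(\gamma)\le\frac Cd\left\{\log n+\Big(\frac{g\lambda^2}{d}\Big)^{\kappa}\right\}.
$$

**Remark 1.** Part (b) uses only a vanishing gradient and a positive semidefinite Hessian. It cannot hold for all stationary points, since $\gamma=0$ is one. The proof also covers the model without group effects, where $N=M=0$ and the bound is $C\log n/d$.

The next theorem is our main result. It shows that both nonzero exponents are exact.

**Theorem 2.** Let Assumption 2 hold, and generate the data as in Assumption 1 from the matrix $\Theta^*$ of Section 3.2. For large $n$, this matrix satisfies $\|\Theta^*\|_\infty\le L$. With probability tending to one, there is a nonempty open set $\mathcal U$ of parameters with the following properties.

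(a) Every $\gamma\in\mathcal U$ has a bounded fit and $\operatorname{MSE}(\gamma)\ge c\,g^\kappa/d$.

(b) The set $\mathcal U$ contains a local minimizer of $\mathcal L$.

(c) The BQWS algorithm started in $\mathcal U$ never leaves it, whatever the numbers of back-fitting iterations.

(d) If $K=K_0=2$, then $\mathcal U$ contains every minimum-penalty representation of the least-squares two-way ANOVA fit.

Theorems 1 and 2 give the following rates, where $|\Omega|$ stands for its expectation $nd$.

**Corollary 1.** Under Assumptions 1 and 2 with $N$ fixed, the worst-case error of local minimizers with a bounded fit has exact order, in probability,

$$
\frac{n^{5/3}}{|\Omega|}\ \text{ if }K\le2K_0-2,\qquad\qquad \frac{n^{3/2}}{|\Omega|}\ \text{ if }K\ge2K_0-1 .
$$

In particular, when $K=K_0\ge2$, a local minimizer can be inconsistent with a number of ratings of order $n^{5/3}$, although the estimator in Theorem 1(a) then has error $O(n^{-2/3})$.

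A bad local minimizer would matter less if the algorithm rarely found it. The last theorem shows that a random start does find it in Example 1, even when no rating is missing.

**Theorem 3.** Let $\pi=1$, let $N=M\ge K$ be fixed, let the clusters have equal even size, and let $\lambda=\lambda_0\sqrt n$ with $\lambda_0>2\sigma$. Start the BQWS algorithm from independent standard normal values, and solve each item and user step exactly. For every $\alpha>0$ there is $c_\alpha>0$ with the following property. For all large $n$, there is a rank-one $\Theta^*$ satisfying Assumption 1 such that, with probability at least $1-\alpha$, every iterate from the second item step onward has

$$
\operatorname{MSE}\ge c_\alpha\, n^{-1/2}.
$$

**Remark 2.** Theorem 1(b) gives the rate $\log n/d$ whenever $g\lambda^2\le d$. This includes the vanishing tuning parameters in Theorem 1 of BQWS, so for them the rate does extend to local minimizers with a bounded fit in our setting. The values that BQWS selected by validation are much larger. They are $12$ and $16$, for data with about $140$ to $170$ ratings per user, and so are comparable to $\sqrt d$.

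**Remark 3.** BQWS recommend taking $K$ larger than the rank of the utility matrix. Under Assumption 2, doubling the rank only lowers the exponent from $2/3$ to $1/2$. For $K_0=1$ the transition is exact: the loss $g^{1/2}$ occurs for every fixed $K\le N+M$ and disappears at $K=N+M+1$.

## 5. Discussion

For the ridge penalty at its usual scale, the guarantee for the global minimizer of the group-specific loss cannot be transferred to local minimizers. The cause is that group effects allow the user and item sides of a factor to differ in squared norm by a ratio as large as $1+g$. Without group effects, stationarity forces this ratio to be one. Theorem 1 suggests two remedies: take $K\ge K_0+N+M$, or keep $g\lambda^2$ below $d$.

Several cases remain open. We give no lower bound for $\lambda\le2\sigma\sqrt d$, for $2N<K<2N+K_0$, or for sample sizes below those in Assumption 2. The upper bound assumes a bounded fit. This is weaker than the entrywise bound on $\gamma$ in the theory of BQWS, and our bad solutions may have large group effects, which their algorithm does not restrict. Finally, we have not modeled the preliminary baseline adjustment of the ratings, or clusters formed from the data.

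## Supplementary Materials: Proofs

Let $\mathcal A$ be the operator that multiplies the entries in $\Omega$ by $1/\pi$ and sets the others to zero. Put $\ell(\Theta)=\langle\mathcal A(R-\Theta),R-\Theta\rangle$, so that $\mathcal L/\pi=\ell+\nu\|\gamma\|^2$ with $\nu=\lambda/\pi$.

### A.1. Preliminary Results

**Proof of Lemma 1.** The minimum of $\|P\|_F^2+\|S\|_F^2$ subject to $P+W_1S=A$ is $\|\Sigma_1^{-1/2}A\|_F^2$, and similarly for $B$. The first claim now follows from $2\|X\|_*=\min_{AB'=X}(\|A\|_F^2+\|B\|_F^2)$. The inequalities follow from $\Sigma_l\succeq I$ and $(I-\Pi_l)\Sigma_l^{-1/2}=I-\Pi_l$. ∎

**Lemma 2.** Let $\eta_1^2=10L^2n^2\log n/d$. With probability tending to one:

(i) $\|\mathcal AZ\|\le\{2+o(1)\}n/\sqrt d$.

(ii) $\|(\mathcal A-I)X\|\le C\operatorname{rank}(X)\|X\|_\infty\, n/\sqrt d$ for all matrices $X$.

(iii) If $x=\Theta^*y$, then $\langle\mathcal A(xw'),xw'\rangle\le2(\|x\|^2+\eta_1^2\|y\|^2)\|w\|^2$, for all $y,w$. The transposed statement also holds.

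**Proof.** Let $\omega_{ui}$ be the observation indicators. Theorem 3.1 of Bandeira and van Handel (2016) states that, for fixed $|b_{ui}|\le1$ and $0<e\le1/2$,

$$
\mathbb E\|(b_{ui}Z_{ui})\|\le(1+e)(b_1+b_2)+C_e\sqrt{\log n},
$$

where $b_1,b_2$ are the largest row and column norms of $(b_{ui})$. All row and column sums of $(\omega_{ui})$ are $\{1+o(1)\}d$. Conditioning on $\Omega$ and using Gaussian concentration gives (i).

Let $\Xi=(\omega_{ui}-\pi)$. Symmetrization and the same theorem give $\mathbb E\|\Xi\|\le C\sqrt d$. Talagrand's inequality for convex Lipschitz functions then gives $\|\Xi\|\le C\sqrt d$ with probability tending to one.

Given $X$, choose $\operatorname{rank}(X)$ rows that span the largest volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Hence $X$ is a sum of $\operatorname{rank}(X)$ matrices $xy'$ with $\|x\|_\infty\|y\|_\infty\le\|X\|_\infty$. Since $(\mathcal A-I)(xy')=\pi^{-1}\operatorname{diag}(x)\,\Xi\,\operatorname{diag}(y)$, (ii) follows.

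For (iii), let $\theta_u'$ be the $u$th row of $\Theta^*$, and let $H=\Theta^{*\prime}\Theta^*+\eta_1^2I$. For each $i$, the matrices $\pi^{-1}\omega_{ui}H^{-1/2}\theta_u\theta_u'H^{-1/2}$ are independent and positive semidefinite. Their norms are at most $1/(10\log n)$, and their expected sum is at most $I$. By the matrix Chernoff bound (Tropp 2012, Theorem 1.1), their sum has norm above $2$ with probability at most $n\{\exp(1)/4\}^{10\log n}\le n^{-2}$. A union bound gives $\pi^{-1}\sum_u\omega_{ui}x_u^2\le2y'Hy$ for all $i$ and $y$, which proves (iii). ∎

### A.2. Proof of Theorem 1

We work on the event of Lemma 2.

For (a), let $\Delta$ be the error matrix. Comparison with a minimum-penalty representation of $\Theta^*$ gives

$$
\langle\mathcal A\Delta,\Delta\rangle\le2\sigma\langle\mathcal AZ,\Delta\rangle+2\nu\|\Delta\|_* .
$$

By Lemma 2(i) and (ii), $\|\Delta\|_F^2\le C(n/\sqrt d)\|\Delta\|_*$. Since $\operatorname{rank}(\Delta)\le2K$, (a) follows.

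For (b), let $\Theta=AB'$ be the fit and $E=\mathcal A(R-\Theta)$. By Lemma 2, we can choose $\eta=Cn/\sqrt d$ such that

$$
\|E-(\Theta^*-\Theta)\|+2\nu\le\eta .
$$

*Step 1: first-order conditions.* Stationarity gives $EB=\nu P$, $E'A=\nu Q$, $S=W_1'P$ and $T=W_2'Q$. Hence $A=\Sigma_1P$ and $B=\Sigma_2Q$. Computing $A'EB$ in two ways gives $P'\Sigma_1P=Q'\Sigma_2Q$, which is the analog of the usual balance identity. Since $I\preceq\Sigma_l\preceq(1+g)I$, every $z\in\mathbb R^K$ satisfies

$$
\|Pz\|\le\|Bz\|,\qquad \|Qz\|\le\|Az\|,\qquad \frac{\|Bz\|^2}{1+g}\le\|Az\|^2\le(1+g)\|Bz\|^2 . \tag{3}
$$

In particular, $\|E\mathcal P_B\|\le\nu$ and $\|\mathcal P_AE\|\le\nu$.

Put $E_\perp=(I-\mathcal P_A)E(I-\mathcal P_B)$ and $\rho=\|E_\perp\|$. Then $\|E-E_\perp\|\le2\nu$, and

$$
\|\Theta+E_\perp-\Theta^*\|\le\eta,\qquad \operatorname{MSE}(\gamma)\le2K(\rho+\eta)^2/n^2 . \tag{4}
$$

We may assume $\rho>10(\eta+\eta_1)$, since otherwise (4) proves the claim.

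The nonzero singular values of $\Theta+E_\perp$ are those of $\Theta$ together with those of $E_\perp$. By (4), at most $K_0$ of them exceed $\eta$, and $\rho$ is one of these. Therefore

$$
s_{K_0}(\Theta)\le\eta . \tag{5}
$$

*Step 2: second-order conditions.* Let $x_0,y_0$ be leading unit singular vectors of $E_\perp$. Put $x=\Theta^*y_0/\rho$ and $y=\Theta^{*\prime}x_0/\rho$. By (4), $\|x-x_0\|\le0.1$ and $\|y-y_0\|\le0.1$. Hence $x'Ey\ge0.79\rho-2.42\nu\ge\rho/2$.

Perturb $P$ in the direction $xz'$ and $Q$ in the direction $yw'$. With $F=x(Bz)'+(Aw)y'$, nonnegativity of the second derivative gives

$$
2(z'w)\,x'Ey\le\langle\mathcal AF,F\rangle+\nu\big(\|x\|^2\|z\|^2+\|y\|^2\|w\|^2\big).
$$

Lemma 2(iii) gives $\langle\mathcal AF,F\rangle\le6\|Bz\|^2+6\|Aw\|^2$. Write $\bar A=A'A+\nu I$ and $\bar B=B'B+\nu I$. Then $\rho\,|z'w|\le6(z'\bar Bz+w'\bar Aw)$ for all $z,w$, and so

$$
\zeta:=s_K(\bar A^{1/2}\bar B^{1/2})\ge\rho/12 . \tag{6}
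$$

*Step 3: counting unbalanced directions.* If $\zeta\le2\eta$, then (4) and (6) prove the claim. Assume $\zeta>2\eta$.

Let $\mathcal E_A$ be the span of the eigenvectors of $A'A$ with eigenvalues below $\nu$, and let $k_A$ be its dimension. Define $\mathcal E_B$ and $k_B$ similarly. Every unit vector $z$ satisfies $\zeta^2\le(z'\bar Az)(z'\bar Bz)$. For a unit vector $z\in\mathcal E_A$, this and (3) give

$$
\|Bz\|^2\ge\frac{\zeta^2}{4\nu}>\nu,\qquad \|Az\|^2\ge\frac{\zeta^2}{4\nu(1+g)} .
$$

Thus $\mathcal E_A\cap\mathcal E_B=\{0\}$. Also $Tz\ne0$, since otherwise $\|Bz\|=\|Qz\|\le\|Az\|$. Together with the symmetric argument, this shows

$$
k_A+k_B\le K,\qquad k_A\le M,\qquad k_B\le N .
$$

Now factor

$$
\Theta=(A\bar A^{-1/2})(\bar A^{1/2}\bar B^{1/2})(B\bar B^{-1/2})' .
$$

The first factor has $K-k_A$ singular values of at least $2^{-1/2}$. All its singular values are at least $\vartheta$, where

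$$
\vartheta^2=\min\Big\{\frac12,\ \frac{\zeta^2}{8\nu^2(1+g)}\Big\}.
$$

The same holds for the third factor, with $k_B$ in place of $k_A$. The Courant–Fischer theorem gives

$$
s_K(\Theta)\ge\vartheta^2\zeta,\qquad s_{K-\min(k_A,k_B)}(\Theta)\ge\frac{\vartheta\zeta}{\sqrt2},\qquad s_{K-k_A-k_B}(\Theta)\ge\frac\zeta2, \tag{7}
$$

where the last bound applies when its index is positive.

We compare (7) with (5). The first bound rules out $\vartheta^2=1/2$. Put $\chi=(1+g)\nu^2/\eta^2$.

- For every $K\ge K_0$, the first bound gives $\zeta\le2\eta\chi^{1/3}$.
- If $K\ge2K_0-1$, then $K-\min(k_A,k_B)\ge\lceil K/2\rceil\ge K_0$, and the second bound gives $\zeta\le2\eta\chi^{1/4}$.
- If $K\ge K_0+N+M$, the third bound contradicts $\zeta>2\eta$.

Since $\chi\le Cg\lambda^2/d$, (4) and (6) complete the proof. ∎

### A.3. A Barrier Around the Bad Solutions

From now on, divide $R$ and $\Theta^*$ by $\nu$, and divide $\gamma$ by $\sqrt\nu$. The loss becomes proportional to

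$$
f(\gamma)=\ell\{\Theta(\gamma)\}+\|\gamma\|^2 .
$$

The constants $C,c$ in this section do not depend on $c_1\le1$, on $C_0\ge1$, or on the number $b$ introduced below. Define the effective noise

$$
G=(\sigma/\nu)\,\mathcal AZ+\tau(\mathcal A-I)(\xi\xi').
$$

Its entries are independent and centered. They have common variance $\mu/n$, where $\mu=\sigma^2/\lambda_0^2+\tau^2(1-\pi)/d\in[c,2]$.

**Lemma 3.** Suppose $C_0$ is large. For both $G$ and $G'$,

$$
\|\Pi G(I-\Pi_0)\|+\|\Pi G\Psi_k\|+\|\Pi G\Pi_0G'\Pi-\mu\Pi\|=O_P(N/\sqrt n)=o_P(\epsilon). \tag{8}
$$

Moreover, with probability tending to one, both matrices satisfy

$$
\|G\|\le1-4a,\qquad \max_i\|\Pi G\Pi_0e_i\|\le C\sqrt{\log n/g}, \tag{9}
$$

where the $e_i$ are coordinate vectors, and

$$
\langle\mathcal AX,X\rangle\ge\tfrac12\|X\|_F^2\quad\text{whenever }X^\circ=0 . \tag{10}
$$

**Proof.** Lemma 2 gives $\|G\|\le1-5a+o(1)+C\tau/\sqrt d$, and $\tau/\sqrt d\le C_0^{-1/2}$. This proves the first bound in (9).

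The entries of $G$ satisfy $\mathbb E|G_{ui}|^q\le q!\,C^qn^{-1}d^{1-q/2}$ for $q\ge2$. Let $w_{vi}$ be $g^{-1/2}$ times the sum of $G_{ui}$ over the users in cluster $v$. These are the coordinates of $\Pi G$ in an orthonormal basis of the range of $\Pi$. They are independent, with variance $\mu/n$ and, since $gd\ge n\log n$, with fourth moment at most $C/n^2$.

It follows that $\Pi G(I-\Pi_0)$, $\Pi G\Psi_k$ and $\Pi GG'\Pi-\mu\Pi$ each have expected squared Frobenius norm at most $CN^2/n$. This proves (8), because $N\le n^{1/4}$ and $\epsilon\ge g^{-1/4}$.

Bernstein's inequality gives $\max_{v,i}|w_{vi}|\le C\sqrt{\log n/n}$, so $\|\Pi Ge_i\|\le C\sqrt{\log n/g}$. Since $\|(I-\Pi_0)e_i\|^2\le2/g$, the second bound in (9) follows.

Finally, $\{X:X^\circ=0\}$ is the tangent space at the matrix $\Pi$, which has rank $N$ and coherence one. Theorem 4.1 of Candès and Recht (2009) states that the compression of $\mathcal A-I$ to such a space has norm at most $C\sqrt{N\log n/d}$ with probability tending to one, provided this bound is below one. Here it tends to zero, which gives (10). ∎

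We work on the event where Lemma 2, (9) and (10) hold and the left side of (8) is at most $\epsilon$.

Let $U_1$ and $V_1$ have $k$ and $j$ orthonormal columns, respectively, in the range of $\Pi$. In Example 2, take $U_1=\Phi_k$ and $V_1=\Phi_j$. In Example 1, allow all choices. In that example, the argument below applies to any $k,j\le N$ with $k+j=K$, and empty blocks are omitted.

Define

$$
\Theta_0=\Theta^\flat+D,\qquad D=U_1U_1'G\Pi_0+\Pi_0GV_1V_1' .
$$

We call these matrices *centers*, and denote their compact set by $\mathcal F$. Each center has the form

$$
\Theta_0=U_1\Gamma V_1'+U_1Y'+XV_1',
$$

where $\|\Gamma\|\le h^2$ and

$$
Y=ah\Psi_k+\Pi_0G'U_1,\qquad X=ah\Psi_j+\Pi_0GV_1 .
$$

All singular values of $X$ and $Y$ lie in $[ch,Ch]$. This follows from (8) in Example 1, and from $h\to\infty$ in Example 2. Also $\Theta_0^\circ=0$ and $\Theta_0\xi=\Theta_0'\xi=0$. By (2),

$$
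2\|\Theta_0\|_\diamond\le C(h^2/g+h/\sqrt g)\le C_2\epsilon^2 . \tag{11}
$$

We measure the distance to the centers by

$$
\varrho(\Theta)=\min_{\Theta_0\in\mathcal F}\|\Theta-\Theta_0\|_F^2+\|\Theta^\circ\|_* ,
$$

and we put $\ell_*=\min_{\mathcal F}\ell$.

**Lemma 4.** There is a constant $C_1$ with the following property. Given $b\ge1$, let $c_1$ be sufficiently small, and let $C_0$ and $n$ be sufficiently large. Then every $\Theta$ with rank at most $K$ and $\varrho(\Theta)\le b\epsilon^2$ satisfies

$$
\ell(\Theta)+2\|\Theta^\circ\|_*\ge\ell_*+a\,\varrho(\Theta)-C_1\epsilon^2 \tag{12}
$$

and $\nu\|\Theta\|_\infty\le L$.

**Proof.** Let $\Theta_0$ be a nearest center. Put $\Delta=\Theta-\Theta_0$, $\delta=\|\Delta\|_F$ and $\beta=\|\Theta^\circ\|_*$, so that $\delta^2+\beta\le b\epsilon^2$. All $o(\cdot)$ terms below are uniform over such $\Theta$.

*Step 1: the rank constraint.* Put

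$$
U_2=X(X'X)^{-1/2},\qquad V_2=Y(Y'Y)^{-1/2},\qquad U=(U_1,U_2),\qquad V=(V_2,V_1).
$$

The $K\times K$ matrix $H=U'\Theta V$ has blocks

$$
H_{11}=(Y'Y)^{1/2}+O(\delta),\qquad H_{22}=(X'X)^{1/2}+O(\delta),\qquad H_{12}=O(h^2),\qquad H_{21}=O(\beta).
$$

Its two Schur complements differ from the diagonal blocks by $O(h\beta)=o(h)$. Thus $H$ is invertible. Let $J=H^{-1}$. The formulas $J_{12}=-J_{11}H_{12}H_{22}^{-1}$ and $J_{21}=-J_{22}H_{21}H_{11}^{-1}$ give

$$
J_{11}=(Y'Y)^{-1/2}+o(1/h),\qquad J_{22}=(X'X)^{-1/2}+o(1/h),
$$

$$
J_{12}=O(1),\qquad J_{21}=O(\beta/h^2).
$$

Since $\operatorname{rank}(\Theta)\le K$ and $H$ is invertible, the classical skeleton identity $\Theta=\Theta VJU'\Theta$ holds. In blocks, it reads

$$
\Theta=\Theta\big(V_2J_{11}U_1'+V_2J_{12}U_2'+V_1J_{21}U_1'+V_1J_{22}U_2'\big)\Theta . \tag{13}
$$

*Step 2: the missed factor gains little.* The vectors $\xi'\Theta V_2$ and $U_2'\Theta\xi$ have norm at most $\beta$. The vectors $\xi'\Theta V_1$ and $U_1'\Theta\xi$ have norm at most $\delta$. By (13) and (2),

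$$
|\xi'\Theta\xi|\le C\beta\Big(\frac\delta h+\beta+\frac{\delta^2}{h^2}\Big)\le Cb\,\beta\,\frac\epsilon h .
$$

Choose $c_1\le a/(Cb)$. Then

$$
\tau|\xi'\Theta\xi|\le a\beta . \tag{14}
$$

*Step 3: the unfitted cluster averages gain little.* Let $U_\perp$ complete $U_1$ to an orthonormal basis of the range of $\Pi$. Put

$$
Y_\perp=\Pi_0G'U_\perp,\qquad F_1=(\Pi-U_1U_1')G\Pi_0=U_\perp Y_\perp' .
$$

We have $U_\perp'\Theta_0=0$ and $\Theta_0Y_\perp=U_1Y'Y_\perp$. By (8) and (9), $\|Y'Y_\perp\|\le Ch\epsilon$ and $\|Y_\perp\|\le1$. Identity (13) gives

$$
\langle\Delta,F_1\rangle=\operatorname{tr}\big(U_\perp'\Delta VJU'U_1Y'Y_\perp\big)+\operatorname{tr}\big(U_\perp'\Delta VJU'\Delta Y_\perp\big).
$$

The first trace is at most $C\epsilon\delta$, because $JU'U_1$ consists of $J_{11}$ and $J_{21}$ and is therefore $O(1/h)$.

In the second trace, the terms with $J_{12}$ and $J_{22}$ contain the factor $U_2'\Delta Y_\perp=U_2'\Theta^\circ Y_\perp$, so they are $O(\delta\beta)$. The term with $J_{21}$ is $O(\beta\delta^2)$. The term with $J_{11}$ equals

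$$
\operatorname{tr}\big\{(U_\perp'\Delta Y)(Y'Y)^{-1}(U_1'\Delta Y_\perp)\big\}+o(\delta^2). \tag{15}
$$

In Example 2, (15) is $O(\delta^2/h)+o(\delta^2)=o(\delta^2)$.

In Example 1, rotating $U_1$ moves the center in the direction $U_\perp\Upsilon Y'+U_1\Upsilon'Y_\perp'$, where $\Upsilon$ is an arbitrary matrix. Because $\Theta_0$ is a nearest center, $\Delta$ is orthogonal to all these directions. Hence $U_1'\Delta Y_\perp=-(U_\perp'\Delta Y)'$, and the trace in (15) is nonpositive.

The transposed argument applies to $F_2=\Pi_0G(\Pi-V_1V_1')$. In both examples we obtain

$$
\langle\Delta,F_1+F_2\rangle\le C\epsilon\delta+o(\delta^2+\beta). \tag{16}
$$

*Step 4: the loss.* The residual at the center is

$$
E_0=\mathcal A(R-\Theta_0)=\tau\xi\xi'+(\Lambda+G^\circ)+F_1+F_2+E_1,
$$

where

$$
E_1=\Pi G\Pi+\Pi G\xi\xi'+\xi\xi'G\Pi+(\mathcal A-I)(\Lambda-D).
$$

The rows of $U_1$ and $V_1$ have norm at most $g^{-1/2}$. Hence (9) gives $\|\Lambda-D\|_\infty\le C\sqrt{\log n}/g$. By (8), Lemma 2(ii) and Assumption 2,

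$$
\|E_1\|\le C\epsilon+CN\sqrt{\log n/d}\le C\epsilon .
$$

Since $\operatorname{rank}(\Delta)\le2K$, we get $\langle\Delta,E_1\rangle\le C\epsilon\delta$. Also,

$$
\langle\Delta,\Lambda+G^\circ\rangle=\langle\Theta^\circ,\Lambda+G^\circ\rangle\le(1-3a)\beta .
$$

Together with (14) and (16), these bounds give

$$
\langle\Delta,E_0\rangle\le(1-2a)\beta+C\epsilon\delta+o(\delta^2+\beta).
$$

Next, write $\Delta=(\Delta-\Theta^\circ)+\Theta^\circ$ and apply (10) to the first part. This gives

$$
\langle\mathcal A\Delta,\Delta\rangle\ge\tfrac14(\delta^2-\beta^2)-\beta^2/\pi\ge\tfrac14\delta^2-2a\beta,
$$

because $\beta/\pi\le b/C_0\le a$ for large $C_0$.

Since $\ell(\Theta)-\ell(\Theta_0)=\langle\mathcal A\Delta,\Delta\rangle-2\langle\Delta,E_0\rangle$, we conclude that

$$
\ell(\Theta)+2\beta-\ell(\Theta_0)\ge\tfrac14\delta^2+2a\beta-C\epsilon\delta-o(\delta^2+\beta).
$$

As $a\le1/5$, this implies (12), with $C_1$ independent of $b$.

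*Step 5: the fit is bounded.* For a coordinate vector $e_u$, (2) and (9) give

$$
\|e_u'\Theta V_2\|\le g^{-1/2}\|\Theta V_2\|+\beta\le Cb\epsilon^2,
$$

$$
\|e_u'\Theta V_1\|\le h^2/\sqrt g+\|e_u'X\|+\delta\le Cb\epsilon .
$$

The same two bounds hold for $U_2'\Theta e_i$ and $U_1'\Theta e_i$, respectively. By (13),

$$
\|\Theta\|_\infty\le Cb^3\epsilon^3/h=Cb^3g^{\kappa/2-1}.
$$

Finally,

$$
\nu g^{\kappa/2-1}=\lambda_0Ng^{\kappa/2}/\sqrt d\le\lambda_0/\sqrt{C_0}, \tag{17}
$$

so $\nu\|\Theta\|_\infty\le L$ for large $C_0$. ∎

### A.4. Proof of Theorem 2

The rescaled matrix $\Theta^*$ has entries at most $C(h^2+\tau)/n\le Cg^{\kappa/2-1}$. By (17), the original matrix is bounded by $L$ when $C_0$ is large.

Fix $t\ge C_2+1$, put $b=(t+C_1)/a$, and choose $c_1$ and $C_0$ as in Lemma 4. Define

$$
\mathcal U=\big\{\gamma:\ \varrho\{\Theta(\gamma)\}<b\epsilon^2,\ \ f(\gamma)<\ell_*+t\epsilon^2\big\}.
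$$

This set is open. By (11) and Lemma 1, it contains a representation of the best center. By (12) and Lemma 1,

$$
\varrho\{\Theta(\gamma)\}=b\epsilon^2\quad\text{implies}\quad f(\gamma)\ge\ell_*+t\epsilon^2 . \tag{18}
$$

(a) The fit is bounded by Lemma 4. Moreover,

$$
\|\Theta-\Theta^*\|_F\ge\xi'(\Theta^*-\Theta)\xi\ge\tau-b\epsilon^2\ge\tau/2 .
$$

In the original units, $\operatorname{MSE}\ge\nu^2\tau^2/(4n^2)=c_1^2\lambda_0^2g^\kappa/(4d)$.

(b) The function $f$ is coercive, so it attains its minimum on the closed set where $\varrho\le b\epsilon^2$. The minimum is below $\ell_*+t\epsilon^2$. By (18), the minimizer lies in $\mathcal U$, and it is therefore a local minimizer of $f$.

(c) By (18), no continuous path along which $f$ is nonincreasing can leave $\mathcal U$. Each update of the algorithm minimizes $f$ over a block in which $f$ is convex. Hence $f$ is nonincreasing along the segment joining consecutive iterates.

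(d) Here $\phi_1$ is constant, so the single center $\Theta_0$ is an additive matrix. Let $\hat\Theta$ be the ANOVA fit. Every matrix on the segment from $\Theta_0$ to $\hat\Theta$ has rank at most two, and satisfies $\Theta^\circ=0$ and $\ell\le\ell_*$. By (12) and continuity, $\varrho\le C_1\epsilon^2/a<b\epsilon^2$ on the whole segment. Consequently,

$$
2\|\hat\Theta\|_\diamond\le C_2\epsilon^2+C\epsilon/\sqrt g<t\epsilon^2 ,
$$

and Lemma 1 gives (d). ∎

### A.5. Proof of Theorem 3

Use Example 1 with $(k,j)=(K,0)$, in the rescaled units. Assumption 2 holds for every fixed $C_0$ when $n$ is large. Here $\epsilon\asymp n^{-1/4}$, $\nu\asymp\epsilon^{-2}$, and $R=G+\tau\xi\xi'$, where $G$ has independent $N(0,\mu/n)$ entries.

We use only $\tau\le1/\epsilon$, so all stochastic bounds below are uniform in $c_1\le1$. For a matrix with $K$ columns, write $X\asymp_P s$ if both $s_1(X)/s$ and $s/s_K(X)$ are $O_P(1)$.

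An exact item step returns the minimum-penalty representation of the matrix $B$ given by

$$
(I-\Pi)B=(I-\Pi)R'A(A'A+I)^{-1},\qquad \Pi B=\Pi R'A\Big(A'A+\frac{I}{1+g}\Big)^{-1}. \tag{19}
$$

The user step has the transposed form.

*Initial value.* The rescaled initial parameters have variance $1/\nu$. In an orthonormal basis, $\Pi A_0$ is an $N\times K$ Gaussian matrix with entry variance $(1+g)/\nu\asymp\epsilon^{-2}$. Hence

$$
A_0\asymp_P1/\epsilon,\qquad \Pi A_0\asymp_P1/\epsilon,\qquad \xi'A_0=O_P(\epsilon).
$$

Since $G$ is independent of $A_0$,

$$
G'A_0\asymp_P1/\epsilon,\qquad \xi'G'A_0=O_P(\epsilon),\qquad \Pi GG'A_0=\mu\Pi A_0+O_P(\epsilon).
$$

*First item step.* By (19), $B_1=G'A_0(A_0'A_0)^{-1}+O_P(\epsilon^2)$. Therefore

$$
B_1\asymp_P\epsilon,\qquad \xi'B_1=O_P(\epsilon^2),\qquad RB_1=O_P(\epsilon),\qquad \Pi RB_1=\Pi GB_1\asymp_P\epsilon .
$$

*First user step.* Since $1/g=\epsilon^4$, the transposed form of (19) gives

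$$
(I-\Pi)A_1=O_P(\epsilon),\qquad \Pi A_1\asymp_P1/\epsilon .
$$

Let $U_1$ be an orthonormal basis of the range of $\Pi A_1$, and let $\Theta_0=U_1U_1'G\Pi_0$ be the corresponding center. Then $\mathcal P_{A_1}=U_1U_1'+O_P(\epsilon^2)$. The bound in (8) is now $O_P(\epsilon^2)$, so

$$
\mathcal P_{A_1}R=\Theta_0+O_P(\epsilon),\qquad \mathcal P_{A_1}R\,\Pi_0=\Theta_0+O_P(\epsilon^2).
$$

*Second item step.* By (19),

$$
B_2=R'A_1(A_1'A_1)^{-1}+O_P(\epsilon^3)=O_P(\epsilon).
$$

The fit is thus $\Theta=\mathcal P_{A_1}R+O_P(\epsilon^2)$. The penalty is

$$
\|\gamma\|^2=\|\Sigma_1^{-1/2}A_1\|_F^2+\|\Sigma_2^{-1/2}B_2\|_F^2=O_P(\epsilon^2).
$$

By Lemma 1 and the preceding estimates, $\varrho(\Theta)=O_P(\epsilon^2)$.

The columns of $\Theta$ lie in the range of $A_1$. Hence

$$
\ell(\Theta)=\|R\|_F^2-\|\mathcal P_{A_1}R\|_F^2+O_P(\epsilon^4)\le\|R\|_F^2-\|\Theta_0\|_F^2+O_P(\epsilon^2).
$$

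Every center satisfies $\ell(\Theta_0)=\|R\|_F^2-\|\Theta_0\|_F^2$. By (8), $\|\Theta_0\|_F^2=K\mu+O_P(\epsilon^2)$ uniformly over the centers. It follows that $f(\gamma)\le\ell_*+O_P(\epsilon^2)$.

Given $\alpha$, choose $t\ge C_2+1$ so large that $\varrho(\Theta)<t\epsilon^2$ and $f(\gamma)<\ell_*+t\epsilon^2$ hold with probability at least $1-\alpha/2$ for large $n$. This choice does not depend on $c_1$. Then choose $b$ and $c_1$ as in Section A.4. Since $b\ge t$, the iterate lies in $\mathcal U$, and parts (a) and (c) of that section complete the proof. ∎

## References

Bandeira, A. S., and van Handel, R. (2016), "Sharp Nonasymptotic Bounds on the Norm of Random Matrices with Independent Entries," *The Annals of Probability*, 44, 2479–2506.

Bi, X., Qu, A., Wang, J., and Shen, X. (2017), "A Group-Specific Recommender System," *Journal of the American Statistical Association*, 112, 1344–1353.

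Candès, E. J., and Recht, B. (2009), "Exact Matrix Completion via Convex Optimization," *Foundations of Computational Mathematics*, 9, 717–772.

Chen, J., and Li, X. (2019), "Model-Free Nonconvex Matrix Completion: Local Minima Analysis and Applications in Memory-Efficient Kernel PCA," *Journal of Machine Learning Research*, 20; arXiv:1711.01742.

Cheng, Y., and Ge, R. (2018), "Non-Convex Matrix Completion Against a Semi-Random Adversary," arXiv:1803.10846.

Fithian, W., and Mazumder, R. (2013), "Flexible Low-Rank Statistical Modeling with Side Information," arXiv:1308.4211.

Ge, R., Jin, C., and Zheng, Y. (2017), "No Spurious Local Minima in Nonconvex Low Rank Problems: A Unified Geometric Analysis," arXiv:1704.00708.

Ge, R., Lee, J. D., and Ma, T. (2016), "Matrix Completion Has No Spurious Local Minimum," arXiv:1605.07272.

McRae, A. D., and Zhang, R. Y. (2026), "Sharp Recovery and Landscape Guarantees for the Nonconvex Matrix LASSO," arXiv:2604.19381.

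Ouyang, W., Pong, T. K., and Yue, M.-C. (2025), "Burer-Monteiro Factorizability of Nuclear Norm Regularized Optimization," arXiv:2505.00349.

Srebro, N., Rennie, J. D. M., and Jaakkola, T. S. (2004), "Maximum-Margin Matrix Factorization," *Advances in Neural Information Processing Systems*, 17.

Tropp, J. A. (2012), "User-Friendly Tail Bounds for Sums of Random Matrices," *Foundations of Computational Mathematics*, 12, 389–434.

Udell, M., Horn, C., Zadeh, R., and Boyd, S. (2016), "Generalized Low Rank Models," *Foundations and Trends in Machine Learning*, 9, 1–118.

Yalcin, B., Zhang, H., Lavaei, J., and Sojoudi, S. (2021), "Factorization Approach for Low-Complexity Matrix Completion Problems: Exponential Number of Spurious Solutions and Failure of Gradient Methods," arXiv:2110.10279.
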